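# EXACT ASYMPTOTICS OF COMPOSITE BRIDGE AND OTHER NONCONVEX PENALIZED REGRESSIONS UNDER GAUSSIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

Nonconvex composite penalties select groups of predictors and individual predictors at the same time. They are often used when the number of predictors is comparable to the sample size, a regime in which exact theory has largely required convexity. We remove this requirement on the penalty. The design is Gaussian, and the true coefficients form independent, identically distributed blocks of fixed size. The loss is either the squared error or a coercive convex Lipschitz function. The block penalty is any Borel function that is bounded below and has subquadratic growth. We prove that the smallest value of the criterion at a given estimation error converges to a variational formula of Parisi type. If the penalty is coercive, or the limiting ratio of observations to predictors exceeds one, the formula gives the limit of the global minimum, and the estimation error approaches the set of its minimizers. For composite bridge least squares with nonzero noise, whenever that set is a single point, the frequencies of selection errors converge at both the group and the individual level.

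*Key words and phrases.* Bi-level selection, nonconvex penalty, Parisi formula, proportional asymptotics, replica symmetry breaking.

## 1. Introduction

Predictors often come in groups, and a relevant group may contain irrelevant members. Chen et al. (2016) met this situation when relating lung function to airway measurements, where a feature such as wall thickness may matter in only a few airway generations. Their composite bridge estimator applies one concave power to the coefficients and another to the group totals. They proved that its global minimizer selects consistently at both levels.

That theory requires the number of predictors $d$ to grow more slowly than $\sqrt n$, whereas the airway data have $d=90$ and $n=132$. The authors named a unified high-dimensional theory for general nonconvex composite penalties as a goal. Later work established optimal rates and exact recovery conditions for doubly sparse signals, using the sparse group Lasso or iterative thresholding [Cai, Zhang and Zhou (2022), Liu et al. (2025)]. When $d$ is proportional to $n$ and the effects are comparable to their standard errors, however, selection errors do not vanish. One then needs the limiting error of the estimator itself.

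For convex criteria this limit is known [Bayati and Montanari (2012), Donoho and Montanari (2016), Thrampoulidis, Abbasi and Hassibi (2018)]. For nonconvex criteria, the Gaussian comparison inequality used in that theory gives only a lower bound on the minimum. The replica symmetric prediction extends the convex formula formally [Rangan, Fletcher and Goyal (2012)], and Vilucchio et al. (2025) prove such a formula under a stability condition. Replica calculations indicate that stability can fail, notably for the $\ell_0$ penalty [Sakata (2016)]. Corrections with broken replica symmetry were derived nonrigorously by Bereyhi, Müller and Schulz-Baldes (2019) and Barbier et al. (2024). Stojnic (2024) studies $\ell_0$ regression through a related hierarchy of lifted duality formulas.

Here we prove an exact formula with no convexity, continuity or stability condition on the penalty. To our knowledge, it is the first of this generality. It covers the composite bridge at every ratio $n/d$. When $\lim n/d>1$, it also covers $\ell_0$-penalized subset selection and bounded penalties such as composite MCP.

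The methods come from spin glass theory. We use the interpolation of Guerra (2003), in a Poisson form as in Franz and Leone (2003), the cavity scheme of Aizenman, Sims and Starr (2003), and the ultrametricity theorem of Panchenko (2013a). Regression couples coefficients with residuals, so the classical Parisi formula [Talagrand (2006)] does not apply. For bipartite spin glasses, Mourrat (2021) proved a one-sided bound, and Chen and Mourrat (2025) related the limit to critical points of a functional. Chen, Issa and Mourrat (2025) identified the limit for centered Ising spins through a convexity property of those spins. We follow the same broad plan. Since the penalty is arbitrary, the convexity has to come from the loss instead.

Section 2 sets up the model and the formula, and proves the convexity property. Section 3 explains the results, and Section 4 discusses their limits. Conditions and theorems are stated in the Appendix. The remaining proofs follow it as Supplementary Material.

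## 2. Linking the regression to two low-dimensional problems

### 2.1. Model and composite penalties

Let $y=X\beta_0+\varepsilon$, where $X$ has $n$ independent rows $x_i\sim N(0,I_d/J)$. The $d=mJ$ predictors form $J$ blocks of fixed size $m$, and $n/J\to\alpha$. Write $\beta_j\in\mathbb R^m$ for the $j$th block of $\beta$, and $|\cdot|$ for the Euclidean norm. The criterion is

$$L(\beta)=\sum_{i=1}^n\ell(y_i-x_i\cdot\beta)+\sum_{j=1}^JP_j(\beta_j).\tag{2.1}$$

We allow $P_j(b)=P(b,\omega_j)$ to depend on a random mark $\omega_j$. The composite bridge has $\ell(t)=t^2/2$ and

$$P(b)=\lambda\sum_a c_a\Big(\sum_{k\in A_a}|b_k|^\mu\Big)^\gamma,\qquad 0<\mu<1,\quad 0<\gamma\le1,\tag{2.2}$$

where $\lambda,c_a>0$ and the groups $A_a$ cover $\{1,\dots,m\}$. A block may be a single group, or it may hold several overlapping groups.

The quantity $|\beta-\beta_0|^2/J$ is both the estimation error and the excess prediction error. We study the profile

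$$\mathcal L_J(\rho,\delta)=\frac1J\inf\Big\{L(\beta):\big|\,|\beta-\beta_0|^2/J-\rho\,\big|\le\delta\Big\}.$$

### 2.2. The variational formula

A *path* is a nondecreasing, right-continuous function $q:[0,\infty)\to[0,\infty)$ taking finitely many values. Let its increments be $\Delta_0=q(0),\Delta_1,\dots,\Delta_k$, located at $0=\zeta_0<\zeta_1<\dots<\zeta_k$. For a function $f$ on a Euclidean space and a standard normal vector $Z$, set

$$T_{\zeta,\Delta}f(x)=-\frac1\zeta\log Ee^{-\zeta f(x+\sqrt\Delta Z)},\qquad T_{0,\Delta}f(x)=Ef(x+\sqrt\Delta Z),$$

$$\mathcal T_q=T_{\zeta_0,\Delta_0}T_{\zeta_1,\Delta_1}\cdots T_{\zeta_k,\Delta_k}.$$

The operator $\mathcal T_q$ is monotone, and it is additive over functions of disjoint sets of coordinates. The exponent it uses at variance level $t<q(\infty)$ is

$$g_q(t)=\operatorname{Leb}\{\zeta:q(\zeta)\le t\}.$$

Since $T_{\zeta,\Delta}$ is a semigroup in $\Delta$ and decreases in $\zeta$,

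$$q\le\tilde q\ \text{ and }\ q(\infty)=\tilde q(\infty)\quad\Longrightarrow\quad\mathcal T_qf\le\mathcal T_{\tilde q}f.\tag{2.3}$$

Fix $\rho>0$. For $\kappa\in\mathbb R$ and $h\in\mathbb R^m$, define the single-block problem

$$M_\kappa(h)=\inf_{v\in\mathbb R^m}\Big\{P_1(\beta_{01}+v)-h\cdot v+\frac\kappa2(|v|^2-\rho)\Big\}.\tag{2.4}$$

For paths $p$ and $q$, let

$$\Psi(q)=E\,\mathcal T_q\ell(\varepsilon_1),\qquad\Phi(p,\kappa)=E\,\mathcal T_pM_\kappa(0)\in[-\infty,\infty),$$

$$B(p,q)=\frac12\int_0^\infty\{p(\infty)q(\infty)-p(\zeta)q(\zeta)\}\,d\zeta.$$

Thus $\Psi$ involves one observation and $\Phi$ involves one block. The limiting profile is

$$\boxed{\ \mathcal E(\rho)=\sup_{p,\kappa}\ \inf_{q:\,q(\infty)=\rho}\big\{\Phi(p,\kappa)+\alpha\Psi(q)+B(p,q)\big\}.\ }\tag{2.5}$$

We write $I(p)=\inf_q\{\alpha\Psi(q)+B(p,q)\}$, so that $\mathcal E(\rho)=\sup_{p,\kappa}\{\Phi(p,\kappa)+I(p)\}$.

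### 2.3. The role of convexity of the loss

Call $\ell$ *regular* if it is nonnegative, convex and smooth, tends to infinity at $\pm\infty$, and has bounded derivatives of orders one to three. Let $q(\infty)=\rho$ and $g=g_q$. Applying the operators $T$ backward from variance level $\rho$ produces the solution of

$$U_t+\tfrac12(U_{yy}-g\,U_y^2)=0,\qquad U(\rho,\cdot)=\ell,$$

and $U(0,\cdot)=\mathcal T_q\ell$. Direct differentiation gives $|U_y|\le\|\ell'\|_\infty$ and $U_{yy}\le\|\ell''\|_\infty$. Prékopa's theorem gives $U_{yy}\ge0$.

As in Auffinger and Chen (2015), take a Brownian motion $W$ and define

$$dY_t=-g(t)S_t\,dt+dW_t,\qquad Y_0=\varepsilon_1,\qquad S_t=U_y(t,Y_t).$$

Itô's formula gives $dS_t=U_{yy}\,dW_t$. Hence $S$ is a bounded martingale ending at $\ell'(Y_\rho)$. The function

$$\pi_q(t)=\alpha ES_t^2$$

is therefore nondecreasing, and it is bounded and Lipschitz uniformly in $q$.

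**PROPOSITION 2.1.** *Let $\ell$ be regular, $q(\infty)=\rho$ and $p=\pi_q\circ q$. Then $I(p)=\alpha\Psi(q)+B(p,q)$.*

*Proof.* Itô's formula for $U(t,Y_t)$ gives

$$\Psi(q)=E\ell(Y_\rho)+\frac12E\int_0^\rho gS_t^2\,dt.$$

Take another path $\tilde q$ ending at $\rho$, and construct $\tilde g,\tilde Y,\tilde S$ from the same $\varepsilon_1$ and $W$. By convexity of $\ell$ and the martingale property,

$$E\ell(\tilde Y_\rho)-E\ell(Y_\rho)\ge E\Big[S_\rho\int_0^\rho(gS_t-\tilde g\tilde S_t)\,dt\Big]=E\int_0^\rho(gS_t^2-\tilde gS_t\tilde S_t)\,dt.$$

Consequently

$$\alpha\{\Psi(\tilde q)-\Psi(q)\}\ge\frac\alpha2E\int_0^\rho\{(g-\tilde g)S_t^2+\tilde g(S_t-\tilde S_t)^2\}\,dt\ge\frac12\int_0^\rho(g-\tilde g)\pi_q\,dt.$$

The function $\Pi(t)=\int_0^t\pi_q$ is convex. Using this and Fubini's theorem,

$$B(p,\tilde q)-B(p,q)=\frac12\int_0^\infty\pi_q(q)(q-\tilde q)\,d\zeta\ge\frac12\int_0^\infty\{\Pi(q)-\Pi(\tilde q)\}\,d\zeta=\frac12\int_0^\rho(\tilde g-g)\pi_q\,dt.$$

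Adding the last two displays proves the claim. ∎

## 3. Theoretical properties

### 3.1. Main findings

Theorem A.1 shows that the profile converges to $\mathcal E(\rho)$ under the basic conditions A1–A4. If also $\alpha>m$ or the penalty is coercive, Theorem A.2 shows that $J^{-1}\inf L\to\min\mathcal E$. The estimation error of any near-minimizer then approaches the set of minimizers of $\mathcal E$.

Suppose that set is a single point, the loss is the squared error, and near-minimizers do not interpolate the data. Theorem A.3 then expresses the limit of every bounded Lipschitz block average as a derivative of (2.5), and proves that the derivative exists. Theorem A.4 applies this to the selection errors of the composite bridge.

The proof of (2.5) has two halves. Replacing the observations gradually by a Gaussian field shows that each $\Phi(p,\kappa)+I(p)$ is a lower bound. Adding one block at a time gives an upper bound of the form $\Phi(p,\kappa)+\alpha\Psi(q)+B(p,q)$. Here $q$ describes inner products between the errors of competing fits, and $p$ describes inner products between their residual scores. A law of large numbers over the observations forces $p=\pi_q\circ q$. Proposition 2.1 then makes the two bounds meet.

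### 3.2. Least squares and the convex formula

For $\ell(t)=t^2/2$, the function $U$ is quadratic in $y$. With $c(t)=1+\int_t^\rho g_q$, one obtains

$$\Psi(q)=\frac{E\varepsilon_1^2}{2c(0)}+\int_0^\rho\frac{dt}{2c(t)}.$$

If $p$ is constant, then $B(p,q)=p\{c(0)-1\}/2$. For a given $c(0)$, the infimum of $\Psi$ is approached by concentrating $g_q$ near $\rho$. Restricting (2.5) to constant $p$ thus gives

$$\sup_{p\ge0,\,\kappa}\ \inf_{c\ge1}\Big\{EM_\kappa(\sqrt pZ)+\frac{\alpha(E\varepsilon_1^2+\rho)}{2c}+\frac{p(c-1)}2\Big\}.$$

This is the scalar problem of the convex theory. Allowing $p$ to have one, two, or more jumps gives a nondecreasing sequence of lower bounds. Theorem A.1 says that their supremum is exact.

## 4. Discussion

Formula (2.5) treats nonconvex block penalties in one framework, since the penalty enters only through the $m$-dimensional problem (2.4). Correlation within blocks is also covered by Theorems A.1–A.3. If each block of predictors has covariance $\Sigma/J$ with $\Sigma$ positive definite, the change of variables $b\mapsto\Sigma^{1/2}b$ absorbs $\Sigma$ into the penalty.

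Several questions remain open. We do not prove that $\mathcal E$ has a unique minimizer; Theorems A.3 and A.4 assume this where they need it. The results concern global minimizers and near-minimizers, and do not assert that an efficient algorithm finds them. We also do not treat non-Gaussian designs, correlation between blocks, or growing block sizes.

## APPENDIX: CONDITIONS AND MAIN THEOREMS

Limits are taken as $J\to\infty$. The conditions are as follows.

**A1.** The rows $x_i$ are independent $N(0,I_d/J)$, $d=mJ$ with $m$ fixed, and $n/J\to\alpha\in(0,\infty)$.

**A2.** The $\varepsilon_i$ are i.i.d., and the pairs $(\beta_{0j},\omega_j)$ are i.i.d. in a Euclidean space. Their laws do not depend on $J$, and $E\varepsilon_1^2+E|\beta_{01}|^2<\infty$. The design, errors and pairs are independent.

**A3.** Either $\ell(t)=t^2/2$, or $\ell$ is nonnegative, convex and Lipschitz with $\ell(t)\to\infty$ as $|t|\to\infty$.

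**A4.** $P$ is Borel and bounded below, and $P(b,\omega)\le\bar P(|b|)$ for a finite nondecreasing $\bar P$ with $\bar P(t)=o(t^2)$ as $t\to\infty$.

**A5.** Either $\alpha>m$, or $\inf_\omega P(b,\omega)\to\infty$ as $|b|\to\infty$.

**A6.** The loss is $t^2/2$. For some $c>0$, with probability tending to one, every $\beta$ with $L(\beta)\le\inf L+cJ$ satisfies $|y-X\beta|^2\ge cJ$.

A5 keeps the estimation error bounded, and A6 excludes interpolation. For the squared error, A6 holds when $\alpha>m$ and $E\varepsilon_1^2>0$, by comparison with the ordinary least squares residual.

Put $\mathcal E(0)=\liminf_{\rho\downarrow0}\mathcal E(\rho)$. A *near-minimizer* is a random $\hat\beta$ with $L(\hat\beta)\le\inf L+o_P(J)$.

**THEOREM A.1 (Limiting Profile).** *Assume A1–A4 and let $\rho>0$. Then $\mathcal E(\rho)$ is finite. For every $\eta>0$ and all sufficiently small fixed $\delta>0$,*

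$$\Pr\{|\mathcal L_J(\rho,\delta)-\mathcal E(\rho)|>\eta\}\to0.$$

**THEOREM A.2 (Minimum and Estimation Error).** *Assume A1–A5. Then $\mathcal E$ attains its minimum $\mathcal E_*$ over $[0,\infty)$ on a nonempty compact set $\mathcal R$. For every near-minimizer, in probability,*

$$J^{-1}\inf L\to\mathcal E_*,\qquad\operatorname{dist}\big(|\hat\beta-\beta_0|^2/J,\ \mathcal R\big)\to0.$$

**THEOREM A.3 (Limiting Distribution).** *Assume A1–A6 and $\mathcal R=\{\rho_*\}$. Let $\psi(b,\omega)$ be bounded, Borel, and Lipschitz in $b$ uniformly in $\omega$. Let $\mathcal E_t$ denote (2.5) for the penalty $P+t\psi$. If $\rho_*>0$, then $t\mapsto\mathcal E_t(\rho_*)$ is differentiable at zero, and every near-minimizer satisfies*

$$\frac1J\sum_j\psi(\hat\beta_j,\omega_j)\to\frac{d}{dt}\mathcal E_t(\rho_*)\Big|_{t=0}\quad\text{in probability}.$$

*If $\rho_*=0$, the limit is $E\psi(\beta_{01},\omega_1)$.*

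**THEOREM A.4 (Bi-level Selection Errors).** *Assume A1–A2, $E\varepsilon_1^2>0$, the squared error loss and the penalty (2.2). Then A3–A6 hold for every $\alpha>0$. If $\mathcal R$ is a single point and $\hat\beta$ is a global minimizer, then for all $S,S_0\subset\{1,\dots,m\}$,*

$$J^{-1}\#\{j:\operatorname{supp}\hat\beta_j=S,\ \operatorname{supp}\beta_{0j}=S_0\}$$

*converges in probability to a constant. Hence the false discovery and false negative proportions, for groups and for variables, converge whenever their denominators divided by $J$ have positive limits.*

## SUPPLEMENTARY MATERIAL: PROOFS

Adding a constant, we assume $P\ge0$. The probability space is complete, so infima of Borel functions are measurable. We abbreviate "with probability tending to one" by w.h.p.

Put $v=\beta-\beta_0$ and $G=-\sqrt JX$. The residuals are then $\varepsilon_i+G_i\cdot v/\sqrt J$. Write $\operatorname{Pen}(v)=\sum_jP_j(\beta_{0j}+v_j)$.

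In Sections S.1–S.3, $\rho>0$ is fixed and $\ell$ is regular. Since $\|G\|\le C\sqrt J$ w.h.p., the map $s\mapsto J^{-1}\sum_i\ell(\varepsilon_i+G_i\cdot s)$ is w.h.p. Lipschitz with a constant that does not depend on $J$.

### S.1. Tools

We use random Gibbs measures at an inverse temperature $\tau$. Each configuration $\sigma$ carries a vector $s(\sigma)$ with $|s(\sigma)|^2=\rho$. Brackets $\langle\cdot\rangle$ denote averages over independent samples $\sigma^1,\sigma^2,\dots$. The *overlap array* is $R_{ll'}=s(\sigma^l)\cdot s(\sigma^{l'})$. Three known facts are needed.

**Fact 1 (Ruelle cascades)** [Panchenko (2013b), Section 2.3; Talagrand (2011), Sections 14.2–14.3]. Let $0=a_0<a_1<\dots<a_{k+1}=1$. There are random probability weights $(w_\iota)$ on the leaves $\iota\in\mathbb N^k$ of a rooted tree with the following properties.

Attach independent marks to the nodes, identically distributed at each depth and independent of the weights. Let $V_k$ be a function of the marks on a root-to-leaf path, with $Ee^{V_k}+E|V_k|<\infty$. Set $V_{l-1}=a_l^{-1}\log E_le^{a_lV_l}$, where $E_l$ integrates the mark at depth $l$.

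(a) Given the root mark, $\log\sum_\iota w_\iota e^{V_k(\iota)}$ has mean $V_0$. Its variance is bounded in terms of $(a_l)$ alone.

(b) Sample two leaves with weights proportional to $w_\iota e^{V_k(\iota)}$. Averaging over all randomness, their last common ancestor has depth $l$ with probability $a_{l+1}-a_l$. Given this depth, their marks follow the chain whose $j$th step is tilted by $e^{a_j(V_j-V_{j-1})}$. The two copies agree through depth $l$ and are conditionally independent afterward.

**Fact 2 (Overlap arrays)** [Panchenko (2013a); Panchenko (2013b), Chapter 2]. Let $R$ be an exchangeable positive semidefinite array with diagonal $\rho$. Suppose it satisfies the Ghirlanda–Guerra identities

$$N\,E[fR_{1,N+1}^k]=Ef\,ER_{12}^k+\sum_{l=2}^NE[fR_{1l}^k]$$

for all $N,k\ge1$ and all continuous functions $f$ of the first $N$ samples' overlaps. Then the law $\nu$ of $R_{12}$ is supported on $[0,\rho]$. It determines the law of $R$, which depends weakly continuously on $\nu$. If $\nu$ has finite support $t_0<\dots<t_k$, then $R$ is generated by the cascade with $a_l=\nu([0,t_l))$: two samples whose last common ancestor has depth $l$ have overlap $t_l$.

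**Fact 3 (Continuity)** [see Panchenko (2013b), Theorem 1.3]. Let $z(\sigma)$ be a finite-dimensional field that is centered Gaussian given the Gibbs measure. Suppose its variances are bounded by a variable with uniformly bounded exponential moments, and let $f$ be Lipschitz. Then $E\log\langle e^{f(z)}\rangle$ is continuous in the joint law of $R$ and the covariance array of $z$. The same holds for the mean, under the measure tilted by $e^{f(z)}$, of a continuous function of $(R_{12},z(\sigma^1),z(\sigma^2))$ of polynomial growth.

Indeed, replacing the brackets by averages over $N$ samples causes a uniform error $O(N^{-1/2})$. What remains is the mean of a continuous function of finitely many array entries.

**Notation for a limiting array.** Given $\nu$ on $[0,\rho]$, let $q_\infty(\zeta)$ be its right-continuous quantile at $\zeta/\tau$ for $\zeta<\tau$, and let $q_\infty(\zeta)=\rho$ for $\zeta\ge\tau$. Rounding down to multiples of $\rho/N$ gives laws $\nu_N\to\nu$ and paths $q_N\le q_\infty$.

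On the cascade for $\nu_N$, consider a Gaussian field $z$ whose coordinates are independent with covariance $\varphi(R)$, where $\varphi\ge0$ is nondecreasing. It is a sum of Gaussian marks, plus one final independent increment for each sample. Fact 1 gives

$$-\tau^{-1}E\log\langle e^{-\tau f(z)}\rangle=\mathcal T_{\varphi\circ q_N}f(0).\tag{S.1}$$

Contributions of independent fields add. For the tilt $e^{-\tau\ell(\varepsilon+z)}$ with covariance $R$, Girsanov's theorem identifies the chain in Fact 1(b) with the diffusion $Y$ of Section 2.3, observed at the values of $q_N$.

**The perturbation.** To obtain the Ghirlanda–Guerra identities, we use the standard device of adding $H^x=\sum_{k\ge0}x_kH_k$ to the logarithm of the Gibbs weight. Here $H_0=J^{3/4}h_0(\sigma)$ for a function $h_0$ with values in $[0,1]$. For $k\ge1$, the $H_k$ are independent centered Gaussian fields with covariance $J^{3/4}4^{-k}(R/\rho)^k$. Both $E\langle H^x\rangle$ and the change in the mean log partition function are $O(J^{3/4})$. Let $E_x$ denote the average over independent $x_k$ uniform on $[1,2]$.

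**LEMMA S.1.** *Suppose the log partition function has variance $O(J)$, uniformly in $x\in[0,3]^{\mathbb N}$. Then there are sets $\mathcal X_J$ whose probability under $E_x$ tends to one, with the following property. Along any sequence $x_J\in\mathcal X_J$, we have $E\langle|h_0-E\langle h_0\rangle|\rangle\to0$, and every subsequential limit of $R$ satisfies the Ghirlanda–Guerra identities.*

*Proof.* View the log partition function as a convex function $f$ of $x_k$, and put $\bar f=Ef$. Then $|\bar f'|\le CJ^{3/4}$, by Gaussian integration by parts when $k\ge1$. Thus

$$\int_1^2E\langle(H_k-\langle H_k\rangle)^2\rangle\,dx_k=\int_1^2\bar f''\,dx_k\le CJ^{3/4}.$$

For $0<u\le1$, convexity gives

$$E|f'-\bar f'|\le\bar f'(x_k+u)-\bar f'(x_k-u)+C\sqrt J/u.$$

Integrating with $u=J^{-1/8}$ yields $E_xE\langle|H_k-E\langle H_k\rangle|\rangle=O(J^{5/8})$. By Markov's inequality and a diagonal choice, there are sets $\mathcal X_J$ on which this deviation is $o(J^{3/4})$ for every $k$.

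The case $k=0$ is the first claim. For $k\ge1$, integrate by parts in $E\langle\phi H_k(\sigma^1)\rangle-E\langle\phi\rangle E\langle H_k\rangle$, where $\phi$ is a continuous function of finitely many overlaps. Dividing by $J^{3/4}$ gives the identities. ∎

The variance hypothesis holds in both systems used below. Their rows form a Poisson process of intensity $O(J)$. One added row changes the log partition function by at most $\tau\langle\ell(\varepsilon+G_i\cdot s)\rangle$, which has a bounded second moment. The Poisson Poincaré inequality therefore bounds the contribution of the rows by $O(J)$. The Gaussian Poincaré inequality handles the Gaussian fields. The Efron–Stein inequality handles bounded independent block terms, and Fact 1(a) handles the cascade.

The same bound on one added row holds for the minimum over configurations. So the rows contribute $O(J)$ to the variance of that minimum. Replacing $n$ by a Poisson$(\alpha J)$ variable changes its mean by $o(J)$.

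### S.2. The lower bound

We show that for each $c<\mathcal E(\rho)$ there is $\delta>0$ such that $\mathcal L_J(\rho,\delta)\ge c$ w.h.p. Fix $(p,\kappa)$ with $\Phi(p,\kappa)+I(p)>c$, and condition on the sequence $(\beta_{0j},\omega_j)$.

*Step 1: a finite set.* Let $\delta\le\rho/2$. Cover the shell $||v|^2/J-\rho|\le\delta$ by at most $e^{C_\eta J}$ subsets of diameter at most $\eta\sqrt J$. From each subset choose a point whose penalty is within 1 of the infimum there. Call the resulting set $\mathcal N$, and put $s(v)=\sqrt\rho\,v/|v|$. W.h.p.,

$$\mathcal L_J(\rho,\delta)\ge\frac1J\min_{v\in\mathcal N}\Big\{\sum_{i\le n}\ell(\varepsilon_i+G_i\cdot s(v))+\operatorname{Pen}(v)\Big\}-C(\eta+\delta).\tag{S.2}$$

*Step 2: interpolation.* Take $\tau$ larger than every jump location $\zeta_l$ of $p$, and use the cascade with $a_l=\zeta_l/\tau$. Let $h(\iota)\in\mathbb R^d$ be a sum of Gaussian marks with independent coordinates. Each coordinate has covariance $p_{12}=p(\zeta_l)$ at leaves whose last common ancestor has depth $l$. For $t\in[0,1]$ and $n_t\sim\text{Poisson}(t\alpha J)$, set

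$$\mathcal H_t(v,\iota)=\sum_{i\le n_t}\ell(\varepsilon_i+G_i\cdot s(v))+\operatorname{Pen}(v)-\sqrt{1-t}\,h(\iota)\cdot v,$$

$$F(t,x)=-\frac1{\tau J}E\log\sum_{v\in\mathcal N}\sum_\iota w_\iota e^{-\tau\mathcal H_t(v,\iota)+H^x(v)},$$

with $h_0=0$. At $t=1$, $F$ is at most $J^{-1}$ times the mean of the minimum in (S.2), plus $o(1)$.

For $t=0$, write $M_{\kappa,j}$ for (2.4) in block $j$. Every $v\in\mathcal N$ satisfies

$$\operatorname{Pen}(v)-h\cdot v\ge\sum_jM_{\kappa,j}(h_j)-|\kappa|\delta J/2.$$

Remove $H^x$ and apply Fact 1(a) to the Lipschitz function $h\mapsto\log\sum_ve^{-\tau(\operatorname{Pen}(v)-h\cdot v)}$. Then use monotonicity and additivity of $\mathcal T_p$. By the strong law of large numbers, for almost every conditioning sequence,

$$\liminf_JE_xF(0,x)\ge\Phi(p,\kappa)-C_\eta/\tau-|\kappa|\delta/2.$$

*Step 3: the derivative.* Let $z$ be a new Gaussian field with covariance $R$. We have $|v^1\cdot v^2/J-R_{12}|\le\delta$. Poisson differentiation and Gaussian integration by parts therefore give

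$$\partial_tF\ge-\frac\alpha\tau E\log\langle e^{-\tau\ell(\varepsilon+z)}\rangle+\frac\tau2\{\rho\,p(\infty)-E\langle p_{12}R_{12}\rangle\}-\tau p(\infty)\delta.\tag{S.3}$$

The right side is uniformly bounded.

Fix $t$ and a sequence $x_J\in\mathcal X_J$. Pass to a subsequence along which $R$ converges, with overlap law $\nu$. By Facts 2 and 3 and (S.1), the first term in (S.3) tends to $\lim_N\alpha\Psi(q_N)$.

Apply Fact 1(b) conditionally on the rows and on $H^x$. It shows that $p_{12}$ has the law of $p(\zeta)$ with $\zeta$ uniform on $[0,\tau]$. The mean of a product is largest under the monotone coupling, so

$$\limsup_JE\langle p_{12}R_{12}\rangle\le\frac1\tau\int_0^\tau p\,q_\infty\,d\zeta.$$

The lower limit of the second term in (S.3) is thus at least $\lim_NB(p,q_N)$. Since $\alpha\Psi(q_N)+B(p,q_N)\ge I(p)$ for each $N$, we obtain

$$\liminf_JE_x\partial_tF\ge I(p)-\tau p(\infty)\delta.$$

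Integrate over $t$ by Fatou's lemma, and use the concentration of the minimum in (S.2). Choosing first $\eta$ small, then $\tau$ large, and then $\delta$ small proves the lower bound.

Evaluating $L$ at one fixed $v$ in the shell now shows that $\mathcal E$ is bounded above on bounded sets. Taking $p=0$ and $\kappa=0$ shows that $\mathcal E\ge0$.

### S.3. The upper bound

We show that $\mathcal L_J(\rho,\delta)\le\mathcal E(\rho)+\eta$ w.h.p., for all $\delta,\eta>0$.

*Step 1: a regularized system.* Fix a large $K$, and then a large $\tau$. Constants $C_K$ do not depend on $\tau$. For $u\in\mathbb R^m$ and $r\ge0$, put

$$Q_j(u)=\min\Big\{K,\inf_{|v-u|<\tau^{-3}}P_j(\beta_{0j}+v)\Big\},\qquad w(r)=\tau^4\Big\{\sqrt{1+(r-\rho)^2}-1\Big\}.$$

For $\sigma\in\mathbb R^{mJ}$, let $r=|\sigma|^2/J$. Let $s(\sigma)\in\mathbb R^{mJ+1}$ be the vector $(\sigma,\sqrt J(\rho/2-r)_+)$ rescaled to length $\sqrt\rho$. The extra coordinate only removes the singularity at $\sigma=0$, and we give each $G_i$ one more Gaussian entry to match it.

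With $n_J\sim\text{Poisson}(\alpha J)$ and $h_0=r/(1+r)$, define

$$\mathcal H(\sigma)=\sum_{i\le n_J}\ell(\varepsilon_i+G_i\cdot s(\sigma))+\sum_jQ_j(\sigma_j)+Jw(r),$$

$$\mathcal Z_J=\int e^{-\tau\mathcal H+H^x}\,d\sigma,\qquad F_J(x)=-\frac{E\log\mathcal Z_J}{\tau J}.$$

The shell $|r-\rho|\le1/J$ has volume at least $e^{-CJ}$. Jensen's inequality on this shell gives $F_J\le C_K+o(1)$.

The entropy of the Gibbs density is at most $\langle|\sigma|^2\rangle+\log\int e^{-|\sigma|^2}d\sigma$. Hence

$$\tau\langle\mathcal H\rangle\le-\log\mathcal Z_J+\langle H^x\rangle+J(C+\langle r\rangle).$$

Since $\mathcal H\ge Jw(r)$ and $r\le\rho+1+\tau^{-4}w(r)$, it follows that

$$E\langle w(r)\rangle\le C_K+o(1),\qquad J^{-1}E\inf\mathcal H\le F_J+C_K/\tau+o(1).\tag{S.4}$$

Let $D_J(x)=-\tau^{-1}(E\log\mathcal Z_{J+1}-E\log\mathcal Z_J)$. Step 3 shows that $D_J$ is uniformly bounded above. We will prove that, along every sequence $x_J\in\mathcal X_J$,

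$$\limsup_JD_J(x_J)\le\mathcal E(\rho)+C_K\tau^{-1}\log\tau.\tag{S.5}$$

Taking Cesàro means, the same bound then holds for $\limsup_JE_xF_J$.

Pass to a subsequence attaining the upper limit in (S.5). By Lemma S.1 and (S.4), we may assume that $R$ converges, with overlap law $\nu$. We may also assume that $r$ converges in probability to a constant $r_*$, where

$$|r_*-\rho|\le C_K\tau^{-2}.\tag{S.6}$$

*Step 2: a law of large numbers for the residuals.* Put $\pi_N=\pi_{q_N}$. Along a subsequence of $N$, these functions converge uniformly to a continuous nondecreasing $\pi$. Extend $\pi$ by a constant to negative arguments. We have $\pi(\rho)>0$, because the drift of $Y$ is uniformly bounded and $|\ell'|$ is bounded away from zero outside a compact set.

Write $z_i=G_i\cdot s(\sigma)$ and $\ell_i'(\sigma)=\ell'(\varepsilon_i+z_i)$, and define $\ell_i''$ similarly. We claim that, in $L^2(E\langle\cdot\rangle)$,

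$$\frac1J\sum_i\ell_i'(\sigma^1)\ell_i'(\sigma^2)-\pi(R_{12})\to0,\tag{S.7}$$

$$\frac1J\sum_i(\ell_i')^2\to\pi(\rho),\qquad\frac1J\sum_i\ell_i''\to a,\qquad\frac1J\sum_iz_i\ell_i'\to b,\tag{S.8}$$

for some constants $a$ and $b$.

Let $\langle\cdot\rangle_{+k}$ be the Gibbs average after $k$ new independent rows are added. Let $\Lambda_i$ be the product $\ell_i'(\sigma^1)\ell_i'(\sigma^2)$ for the $i$th new row. By Mecke's formula for Poisson processes, the mean square of (S.7) equals

$$\alpha^2E\langle\Lambda_1\Lambda_2\rangle_{+2}-2\alpha E\langle\Lambda_1\pi(R_{12})\rangle_{+1}+E\langle\pi(R_{12})^2\rangle+O(1/J).$$

By Facts 2 and 3, its limit is the limit of the same expression on the cascades for $\nu_N$.

On such a cascade, Fact 1(b) shows that tilting preserves the law of $R_{12}$. Given $R_{12}=t$, the chains of different rows are independent. For each row, the martingale property gives conditional mean $ES_t^2=\pi_N(t)/\alpha$ for $\Lambda_i$. The expression is therefore $\int(\pi_N-\pi)^2d\nu_N$, which tends to zero. This proves (S.7).

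For (S.8), repeat the computation with $\Lambda_i$ replaced by the relevant function of one sample. Its conditional mean on the cascade does not depend on $t$ and is bounded in $N$. It converges along a further subsequence. For $(\ell')^2$, this mean is $\pi_N(\rho)/\alpha$.

Gaussian integration by parts in $G_i$ gives

$$E\sum_i\langle z_i\ell_i'\rangle=E\sum_i\big\langle\rho\,\ell_i''-\tau\rho(\ell_i')^2+\tau R_{12}\,\ell_i'(\sigma^1)\ell_i'(\sigma^2)\big\rangle.$$

Let $p_N=\pi_N\circ q_N$ and $B_*=\lim_NB(p_N,q_N)$. Dividing by $J$ and taking limits yields

$$\rho a-b=\tau\Big\{\rho\,\pi(\rho)-\int t\,\pi(t)\,d\nu(t)\Big\}=2B_*.\tag{S.9}$$

Also put $\Psi_*=\lim_N\Psi(q_N)$. Both $\Psi_*$ and $B_*$ are nonnegative, and $\alpha\Psi_*+B_*\le C\tau$.

*Step 3: adding a block.* Fix $T\ge1$. Restrict the new block $u$ in $\mathcal Z_{J+1}$ to $|u|\le T+1$, which can only increase $D_J$. In this step, constants may depend on $\tau$, $K$ and $T$.

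The definition of $s$ gives, uniformly in $\sigma$ and $u$,

$$s(\sigma,u)=(\tilde s,\ \theta_Ju/\sqrt J),\qquad|\tilde s-s(\sigma)|\le C/J,\qquad0\le\theta_J\le C.$$

When $r\ge3\rho/4$, we have more precisely

$$\tilde s=\Big\{1-\frac{|u|^2}{2Jr}+O(J^{-2})\Big\}s(\sigma),\qquad\theta_J^2=\rho/r+O(1/J).$$

The covariances of the Gaussian perturbations at sizes $J$ and $J+1$ differ by $O(J^{-1/4})$, and so do the two versions of $H_0$. By Gaussian interpolation, replacing the new perturbation by the old one costs $o(1)$. Thus

$$D_J\le-\frac1\tau E\log\Big\langle\int_{|u|\le T+1}e^{-\tau\Delta(\sigma,u)}du\Big\rangle+o(1),\tag{S.10}$$

where $\Delta$ is the increment of $\mathcal H$.

Each old residual changes by $e_i=G_i\cdot(\tilde s-s)+\theta_J\tilde G_i\cdot u/\sqrt J$, where the $\tilde G_i\in\mathbb R^m$ are new standard normal vectors. Put

$$h(\sigma)=-J^{-1/2}\sum_i\ell_i'(\sigma)\tilde G_i.$$

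A second-order Taylor bound shows that the old rows change $\mathcal H$ by at most

$$C\Big\{\sqrt{n_J}\,\|G\|/J+\|G\|^2/J^2+|h(\sigma)|+J^{-1}\sum_i|\tilde G_i|^2\Big\}$$

in absolute value. The increment of $Jw(r)$ is bounded, because $w'$ and $w-rw'$ are bounded. There are $\tilde n\sim\text{Poisson}(\alpha)$ new rows. Hence $\sup_u|\Delta|$ is bounded in $L^2(E\langle\cdot\rangle)$, uniformly in $x$. Jensen's inequality now gives the promised bound $D_J\le C$.

Next expand to second order. We have $\sum_i|e_i|^3\to0$ in probability. Since the $\tilde G_i$ are independent of the Gibbs measure, $J^{-1}\sum_i\ell_i''\tilde G_i\tilde G_i^{\mathsf T}\to aI_m$ in probability. Let $\theta^2=\rho/r_*$. By (S.8), uniformly in $u$,

$$\Delta=\sum_{i\le\tilde n}\ell(\tilde\varepsilon_i+\tilde z_i)+Q_{J+1}(u)-\theta h\cdot u+\frac{\rho a-b}{2r_*}|u|^2+w(r_*)+w'(r_*)(|u|^2-r_*)+o_P(1).$$

Here the $\tilde z_i(\sigma)$ are new independent Gaussian fields with covariance $R$.

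Set $\kappa=2B_*/r_*+2w'(r_*)$. Convexity of $w$ gives $w(r_*)+w'(r_*)(\rho-r_*)\le w(\rho)=0$. Together with (S.9), this yields

$$\Delta\le\sum_{i\le\tilde n}\ell(\tilde\varepsilon_i+\tilde z_i)+Q_{J+1}(u)-\theta h\cdot u+\frac\kappa2(|u|^2-\rho)+\theta^2B_*+o_P(1).\tag{S.11}$$

*Step 4: evaluating the increment.* Constants are again independent of $\tau$ and $T$. Note that $|\kappa|\le C\tau^4$. Let $M_\kappa^T$ be (2.4) for the new block with the infimum restricted to $|v|\le T$, and define $\Phi^T$ from it. The function $M_\kappa^T$ is Lipschitz.

Given $|v|\le T$, restrict the integral in (S.10) to the open ball of radius $\tau^{-3}$ about $v$, and apply Jensen's inequality. On this ball, $Q_{J+1}(u)\le P_{J+1}(\beta_{0,J+1}+v)$. The mean of $u$ is $v$, and the mean of $|u|^2$ is $|v|^2+O(\tau^{-6})$. Optimizing over $v$ gives

$$-\frac1\tau\log\int e^{-\tau\Delta}du\le\sum_{i\le\tilde n}\ell(\tilde\varepsilon_i+\tilde z_i)+M_\kappa^T(\theta h)+\theta^2B_*+\frac{C\log\tau}\tau+o_P(1).$$

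The $o_P(1)$ term can be dropped in (S.10). To see this, call the left side $\Xi$, and call the right side without that term $\tilde\Xi$. For fixed $\tau$ and $T$, the moment $E\langle e^{-2\tau\tilde\Xi}\rangle$ is bounded. Also $\langle e^{-\tau\tilde\Xi}\rangle$ is bounded away from zero in probability. Hence

$$\big(\log\langle e^{-\tau\tilde\Xi}\rangle-\log\langle e^{-\tau\Xi}\rangle\big)_+\to0\quad\text{in probability}.$$

This positive part is bounded in $L^2$, by Jensen's inequality and the bound on $\sup_u|\Delta|$. Its mean therefore tends to zero.

By (S.7) and (S.8), the covariance array of $h$ converges to $\pi(R)I_m$, jointly with $R$. Apply Facts 2 and 3 and (S.1), conditionally on $\tilde n$, the new errors and the new block's penalty and true coefficients. Dominated convergence gives

$$\lim_JD_J\le\alpha\Psi_*+\lim_N\Phi^T(\theta^2\pi\circ q_N,\kappa)+\theta^2B_*+C\tau^{-1}\log\tau.$$

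Fix $\eta'>0$. By rounding up, choose a path $p$ with

$$\theta^2\pi\circ q_\infty\le p\le\theta^2\pi\circ q_\infty+\eta',\qquad p=\theta^2\pi(\rho)\ \text{ on }[\tau,\infty).$$

By (2.3), $\Phi^T(\theta^2\pi\circ q_N,\kappa)\le\Phi^T(p,\kappa)$. Neither $p$ nor $\kappa$ depends on $T$. Monotone convergence as $T\to\infty$ therefore gives

$$\lim_JD_J\le\Phi(p,\kappa)+\alpha\Psi_*+\theta^2B_*+C\tau^{-1}\log\tau.\tag{S.12}$$

It remains to compare $\alpha\Psi_*+\theta^2B_*$ with $I(p)$. Let $c_N=p(\infty)/p_N(\infty)$, which tends to $\theta^2$. The paths $p$ and $c_Np_N$ agree on $[\tau,\infty)$, so

$$|I(p)-I(c_Np_N)|\le\frac\rho2\int_0^\tau|p-c_Np_N|\,d\zeta\le\frac{\rho\tau\eta'}2+o(1)\quad\text{as }N\to\infty.$$

The functions $\Psi$ and $B$ are nonnegative, and $B$ is linear in its first argument. Hence $I(c_Np_N)\ge\min(1,c_N)I(p_N)$. By Proposition 2.1, $I(p_N)=\alpha\Psi(q_N)+B(p_N,q_N)$. Thus

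$$I(p)\ge\min(1,\theta^2)(\alpha\Psi_*+B_*)-\rho\tau\eta'/2.$$

By (S.6), $|\theta^2-1|(\alpha\Psi_*+B_*)\le C_K/\tau$. Insert these bounds in (S.12), use $\Phi(p,\kappa)+I(p)\le\mathcal E(\rho)$, and let $\eta'\to0$. This proves (S.5).

*Step 5: returning to $L$.* Use (S.4), (S.5), the concentration of $\inf\mathcal H$, and the replacement of $n_J$ by $n$. W.h.p. there is then a configuration with

$$\mathcal H(\sigma)/J\le\mathcal E(\rho)+C_K\tau^{-1}\log\tau.$$

Because $\mathcal H\ge Jw(r)$, it satisfies $|r-\rho|\le C_K\tau^{-2}$.

By the definition of $Q_j$, we can choose $v_j$ with $|v_j-\sigma_j|<\tau^{-3}$ and

$$P_j(\beta_{0j}+v_j)\le Q_j(\sigma_j)+\{P_j(\beta_{0j}+\sigma_j)-K\}_++1/J.$$

The positive parts sum to at most $\vartheta(K)|\beta_0+\sigma|^2$, where $\vartheta(K)=\sup_{t>0}(\bar P(t)-K)_+/t^2$. By A4, $\vartheta(K)\to0$ as $K\to\infty$.

The extra coordinate of $s(\sigma)$ vanishes, and $|v/\sqrt J-s(\sigma)|\le C_K\tau^{-2}$. For large $\tau$, the vector $v$ therefore lies in the required shell, and w.h.p.

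$$L(\beta_0+v)/J\le\mathcal E(\rho)+C_K\tau^{-1}\log\tau+C\vartheta(K).$$

Choosing $K$ and then $\tau$ proves the upper bound.

### S.4. Proof of Theorem A.1

Sections S.2 and S.3 prove the theorem for regular losses. Any Lipschitz loss in A3 is a uniform limit of regular ones, by convolution with a narrow Gaussian kernel. Both $\mathcal L_J$ and $\mathcal E$ are Lipschitz in $\ell$ for the uniform norm. This proves the Lipschitz case.

Now let $\ell(t)=t^2/2$. Let $\ell_T=\ell-f_T$ be the Huber loss, where $f_T(t)=(|t|-T)_+^2/2$. Use a superscript $(T)$ for quantities computed with $\ell_T$. Put

$$e_T=\sup_{0\le s\le2\rho}Ef_T(\varepsilon_1+\sqrt sZ),$$

which tends to zero as $T\to\infty$.

Represent $\Psi(q)$ on a cascade by Fact 1(a), with $\tau$ beyond the last jump of $q$. Jensen's inequality gives

$$0\le\Psi(q)-\Psi^{(T)}(q)\le E\frac{\langle f_Te^{-\tau\ell_T}\rangle}{\langle e^{-\tau\ell_T}\rangle}\le E\langle f_T\rangle\le e_T.$$

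The third inequality holds because $f_T$ and $\ell_T$ both increase with $|t|$. Thus $0\le\mathcal E-\mathcal E^{(T)}\le\alpha e_T$. Since $L\ge L^{(T)}$, the lower bound follows.

For the upper bound, take $\delta\le\rho/2$. Minimize $L^{(T)}$ over the set $\mathcal N$ of Section S.2, with a mesh so small that the minimum is at most $J\{\mathcal E(\rho)+\eta\}$ w.h.p. Compare this minimizer with the one obtained without row $i$. Adding the two optimality inequalities shows that its $i$th residual is no larger in absolute value.

The leave-one-out residual is $\varepsilon_i$ plus a conditionally independent centered normal variable of variance at most $2\rho$. So $L-L^{(T)}$ has mean at most $ne_T$ at the minimizer. Markov's inequality and $T\to\infty$ finish the proof. ∎

### S.5. Proof of Theorem A.2

*Bounded error.* We first show that for each $C_1$ there is $\bar\rho$ such that, w.h.p., $L(\beta)\le C_1J$ implies $|v|^2\le\bar\rho J$. Since $\ell(t)\ge c|t|-C$, any such $v$ satisfies $\|Xv\|_1\le CJ$ w.h.p.

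For a unit vector $u$, we have $\Pr(\|Gu\|_1\le tn)\le(Ct)^n$. A $t$-net of the unit sphere in dimension $k$ needs at most $(3/t)^k$ points. Take $t$ small and use $\|G\|\le C\sqrt J$. If $\alpha>m$, a union bound gives $\|Gu\|_1\ge cJ|u|$ for all $u$ w.h.p., which proves the claim.

For any $\alpha$, the same argument, with an extra factor $2^J$, gives this inequality for all $u$ with at most $\alpha J/(2m)$ nonzero blocks. If $P$ is coercive and $T$ is large, at most that many blocks have $|\beta_j|>T$. The remaining part of $v$ has norm at most $T\sqrt J+|\beta_0|$. Applying the inequality to the part of $v$ on the large blocks proves the claim again.

*The origin.* Let $\rho\le1$. Any $v$ with $|v|^2\le\rho J$ can be moved to the sphere $|v|^2=\rho J$ by changing its first block. By A4 this raises the penalty by $o_P(J)$, and it raises the loss by at most $C\sqrt\rho J$ w.h.p. Therefore

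$$\mathcal L_J(0,\rho)\ge\mathcal E(\rho)-C\sqrt\rho-o_P(1).$$

So the lower bound of Theorem A.1 also holds at $\rho=0$.

*Conclusion.* A shell about $\rho$ contains thin shells about all nearby radii. By Theorem A.1, $\mathcal E$ is thus lower semicontinuous. The first part shows that $\mathcal E(\rho)\to\infty$ as $\rho\to\infty$. Hence $\mathcal R$ is nonempty and compact.

Theorem A.1 gives $J^{-1}\inf L\le\mathcal E_*+o_P(1)$. Covering $[0,\bar\rho]$ by finitely many of the intervals supplied by the lower bound gives the reverse inequality.

Finally, consider the compact set of $\rho\le\bar\rho$ at distance at least $\eta$ from $\mathcal R$. The same covering argument shows that, on the corresponding shells, $L/J$ exceeds $\mathcal E_*$ by a fixed amount w.h.p. Near-minimizers therefore avoid them. ∎

### S.6. Proof of Theorem A.3

If $\rho_*=0$, the claim follows from the Lipschitz property and the law of large numbers. Let $\rho_*>0$ and, by scaling, $|\psi|\le1$. For small $t>0$, put

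$$\mathcal S_t=\big\{v:\ \rho_*/2\le|v|^2/J\le3\rho_*/2,\ \ L(\beta_0+v)\le\inf L+tJ\big\}.$$

By A6, the residual vector $e(v)=\varepsilon-Xv$ satisfies $cJ\le|e(v)|^2\le CJ$ on $\mathcal S_t$ w.h.p. Constants below do not depend on $t$.

*Step 1: $\mathcal S_t$ has small Gaussian width.* Let $\tilde X$ be an independent copy of $X$. Let $\tilde L$ be the criterion for the design $\sqrt{1-t}\,X+\sqrt t\,\tilde X$, with the same errors, marks and true coefficients. W.h.p., for all $v\in\mathcal S_t$,

$$\tilde L(\beta_0+v)\le L(\beta_0+v)-\sqrt t\,e(v)\cdot\tilde Xv+CtJ.$$

Both $J^{-1}\inf L$ and $J^{-1}\inf\tilde L$ tend to $\mathcal E_*$. Hence $\sup_{\mathcal S_t}e(v)\cdot\tilde Xv\le C\sqrt tJ$ w.h.p. By Gaussian concentration, the mean of this supremum over $\tilde X$ obeys the same bound w.h.p.

The $L^2$ distance between the values of this Gaussian process at $v$ and $\tilde v$ is

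$$J^{-1/2}\|e(v)v^{\mathsf T}-e(\tilde v)\tilde v^{\mathsf T}\|_F\ge c\sqrt J\sin\angle(v,\tilde v).$$

Take a maximal family of $N$ points of $\mathcal S_t$ whose pairwise angles have sine at least $t^{1/4}$. Sudakov's inequality gives $\log N\le C\sqrt tJ$. Every point of $\mathcal S_t$ lies within $Ct^{1/4}\sqrt J$ of one of $N$ lines through the origin. It follows that

$$E_Z\sup_{v\in\mathcal S_t}Z\cdot v\le Ct^{1/4}J\quad\text{w.h.p.}$$

*Step 2: a perturbation with random signs.* Let $\xi_j$ be independent fair signs. Compare them with Gaussian variables and apply the Sudakov–Fernique inequality, using that $\psi$ is Lipschitz. With the bounded differences inequality, this gives

$$\inf_{v\in\mathcal S_t}\sum_j\xi_j\psi(\beta_{0j}+v_j,\omega_j)\ge-Ct^{1/4}J\quad\text{w.h.p.}$$

Points of the shell outside $\mathcal S_t$ satisfy $L+t\sum_j\xi_j\psi\ge\inf L$.

Apply Theorem A.1 to the penalty $P+t\xi\psi$, with marks $(\omega_j,\xi_j)$. Its limiting profile $\mathcal E_t^\pm$ then satisfies $\mathcal E_t^\pm(\rho_*)\ge\mathcal E_*-Ct^{5/4}$.

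In (2.5), the function $\Phi$ for this penalty is the average of those for $P+t\psi$ and $P-t\psi$. The supremum of an average is at most the average of the suprema, so

$$\mathcal E_t(\rho_*)+\mathcal E_{-t}(\rho_*)-2\mathcal E_0(\rho_*)\ge-2Ct^{5/4}.$$

By Theorem A.1, $t\mapsto\mathcal E_t(\rho_*)$ is a limit of concave functions, and hence concave. The last display makes it differentiable at zero.

*Step 3: the limit.* By Theorem A.2, $\hat\beta$ lies w.h.p. in every fixed shell about $\rho_*$, and $L(\hat\beta)/J\to\mathcal E_0(\rho_*)$. For fixed $t$ of either sign, Theorem A.1 gives

$$\frac tJ\sum_j\psi(\hat\beta_j,\omega_j)\ge\mathcal E_t(\rho_*)-\mathcal E_0(\rho_*)-o_P(1).$$

Divide by $t$ and let $t\to0$ from both sides. ∎

### S.7. Proof of Theorem A.4

The penalty (2.2) is continuous, positive away from zero, and homogeneous of degree $\mu\gamma<1$. So A3–A5 hold, and a global minimizer exists.

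*Verification of A6.* Suppose $L(\beta)\le\inf L+cJ$ and $|y-X\beta|^2\le cJ$, with $c$ small. Then $|X\beta|\le C\sqrt J$ w.h.p. Comparing $\beta$ with $(1-\sqrt c)\beta$ gives

$$-cJ\le CcJ-\mu\gamma\sqrt c\sum_jP(\beta_j).$$

Thus at most $Cc^{1/4}J$ blocks have $P(\beta_j)>c^{1/4}$. All other blocks have $|\beta_j|\le Cc^{1/(4\mu\gamma)}$. So $y$ is within $Cc^{1/4}\sqrt J$ of the span of the columns in at most $Cc^{1/4}J$ blocks.

This is impossible w.h.p. when $c$ is small. Condition on $\varepsilon$ and $\beta_0$, and fix a set $A$ of at most $n/4$ columns. The vector $\tilde y=\varepsilon+X_{A^c}\beta_{0A^c}$ is independent of $X_A$. By rotation invariance, outside an event of probability $e^{-c'n}$,

$$|\tilde y|\ge|\varepsilon|/2,\qquad\operatorname{dist}(y,\operatorname{span}X_A)\ge|\tilde y|/2,$$

where $c'>0$ is absolute. For small $c$, there are at most $e^{c'n/2}$ relevant sets of blocks. Since $|\varepsilon|^2/n\to E\varepsilon_1^2>0$, a union bound proves A6.

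*A gap at zero.* Let $b$ be a block of $\hat\beta$ with $b_k\ne0$, and let $X_{(k)}$ be the corresponding column. Put

$$D=\lambda\gamma|b_k|^\mu\sum_{a:\,k\in A_a}c_a\Big(\sum_{l\in A_a}|b_l|^\mu\Big)^{\gamma-1}.$$

Stationarity in $b_k$ gives $b_kX_{(k)}\cdot(y-X\hat\beta)=\mu D$. By concavity, setting $b_k$ to zero lowers the penalty by at least $D$. Global optimality therefore requires

$$|X_{(k)}|^2b_k^2/2\ge(1-\mu)D.$$

All squared column norms are at most $2\alpha$ w.h.p. Hence for every $T$ there is $c_T>0$ such that nonzero coordinates in blocks of norm at most $T$ have magnitude at least $c_T$.

*Selection frequencies.* Take $\omega_j=\beta_{0j}$ and

$$\psi_T(b,\omega)=1\{\operatorname{supp}\omega=S_0\}\prod_{k\in S}\min(1,|b_k|/c_T)\prod_{k\notin S}(1-|b_k|/c_T)_+.$$

By Theorem A.3, the average of $\psi_T(\hat\beta_j,\beta_{0j})$ converges in probability to a constant. It differs from the frequency in Theorem A.4 only through blocks with $|\hat\beta_j|>T$. W.h.p. their proportion is at most $C/T^2$. These constants therefore converge as $T\to\infty$, and the frequency converges in probability to their limit. ∎
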